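# Estimating small Wasserstein distances under overdispersion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A centered plug-in estimator bounds the squared 2-Wasserstein distance from above, in expectation, when one distribution is overdispersed with respect to the other, in the sense that the optimal transport map is a contraction. We ask whether overdispersion also makes the distance easier to estimate, and show that it does. On the unit cube in dimension $d\ge6$, if the distance is at most $r$ and the map is $(1+\varepsilon)$-Lipschitz, the minimax risk for the squared distance from $n$ samples is of order $\min\{r^2,(r+\varepsilon)^{1+1/d}n^{-2/d}\}$, up to a factor $(\log n)^{2/d}$. Resolving a distance $r$ therefore takes about $r^{-(d-1)/2}$ samples under overdispersion, against $r^{-d}$ in general and at least $r^{-(d-1)}$ for the centered estimator. The rate is attained by a single lower confidence limit, which is valid for all distributions on the cube and adapts to $r$ and $\varepsilon$.

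*Keywords:* Wasserstein distance, contractive optimal transport, minimax estimation, confidence limits, metric entropy

## 1 Introduction

When the Wasserstein distance is used to assess an approximation, its small values matter most. They are also the hardest to estimate. In dimension $d\ge5$, estimating a distance of order $r$ to a small relative error requires about $r^{-d}$ samples in the worst case (Niles-Weed and Rigollet, 2022; Kato and Wang, 2026).

Papp and Sherlock (2022) observed that the pairs of distributions met in Bayesian computation have extra structure: one is often more spread out than the other. They formalized this by asking that the optimal transport map be a contraction, and proved that a centered plug-in estimator is then conservative at every sample size. In their analysis, overdispersion determines the *sign* of the bias. The rate of convergence they obtain is that of the ordinary plug-in estimator.

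We ask what overdispersion does to the *size* of the smallest achievable error. It reverses the usual picture, in that the distance can be estimated more accurately as the distributions approach each other. The optimal error for a distance of order $r$ is about $r\wedge r^{1/d}n^{-2/d}$, so the required sample size falls below the square root of its unrestricted value. This needs no smoothness of the distributions, nor even densities. We also determine how the gain disappears as the Lipschitz constant of the map rises above one, and we show that centering does not achieve it.

Section 2 recalls the relevant rates and the notion of overdispersion. Section 3 gives the minimax risk, compares it with the bias of the centered estimator, and provides adaptive confidence limits. Section 4 discusses what remains open. All proofs are in Appendix A.

## 2 Estimation of Wasserstein distances

Throughout, $\Omega=[0,1]^d$, and we work under the following assumption.

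**(A1)** The distributions $\mu,\nu$ belong to the set $\mathcal P(\Omega)$ of probability measures on $\Omega$.

We observe independent samples $X_{1:n}\sim\mu$ and $Y_{1:n}\sim\nu$, with $n\ge2$ and empirical measures $\mu_n,\nu_n$. The target is
$$\mathcal W_2^2(\mu,\nu)=\inf_{X\sim\mu,\,Y\sim\nu}\mathbb E\|X-Y\|^2 .$$
We write $Pv=\int v\,\mathrm dP$. The letters $c,C$ denote positive constants that depend only on $d$ and may change from line to line. We use only the elementary half of Kantorovich duality: for continuous $g,h$,
$$h(y)-g(x)\le\tfrac12\|x-y\|^2\ \text{ on }\Omega^2\quad\Longrightarrow\quad \nu h-\mu g\le\tfrac12\mathcal W_2^2(\mu,\nu).\tag{1}$$

### 2.1 Statistical aspects

For $d\ge5$, the plug-in estimator $\mathcal W_2^2(\mu_n,\nu_n)$ has risk at most $Cn^{-2/d}$ (Chizat et al., 2020), which is minimax optimal up to logarithms (Manole and Niles-Weed, 2024). Kato and Wang (2026) determined the dependence on the distance. Over pairs at distance at least $r$, the minimax risk for $\mathcal W_2$ is $n^{-1/d}\wedge r^{-1}n^{-2/d}$ up to logarithms. Faster rates are available for smooth densities (Manole et al., 2024).

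### 2.2 Overdispersion and centering

**Definition 1** (Nearly contractive optimal transport). For $\varepsilon\in[0,1]$, we write $\nu\rightsquigarrow_\varepsilon\mu$ if there is a differentiable convex $\varphi:\mathbb R^d\to\mathbb R$ whose gradient is $(1+\varepsilon)$-Lipschitz and pushes $\nu$ forward to $\mu$.

Such a gradient is an optimal transport map (Villani, 2003, Theorem 2.12). The case $\varepsilon=0$ is the contractive optimal transport relation of Papp and Sherlock (2022), without their requirement of absolute continuity. Given an independent copy $\bar\mu_n$ of $\mu_n$, their centered estimator is
$$U=\mathcal W_2^2(\bar\mu_n,\nu_n)-\mathcal W_2^2(\bar\mu_n,\mu_n).$$
They show that $\mathcal W_2^2(\mu,\nu)\le\mathbb E[U]\le C\,\mathcal W_2(\mu,\nu)$ when $\nu\rightsquigarrow_0\mu$, and that $U$ has risk $O(n^{-2/d})$ for $d\ge5$.

## 3 Optimal estimation under overdispersion

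For $r\in(0,1]$ and $\varepsilon\in[0,1]$, define
$$\mathcal C(r,\varepsilon)=\{(\mu,\nu)\in\mathcal P(\Omega)^2:\ \nu\rightsquigarrow_\varepsilon\mu,\ \mathcal W_2(\mu,\nu)\le r\},$$
$$R_n(r,\varepsilon)=\inf_{\hat S}\sup_{(\mu,\nu)\in\mathcal C(r,\varepsilon)}\mathbb E\big|\hat S-\mathcal W_2^2(\mu,\nu)\big|,$$
where the infimum is over all estimators based on $(X_{1:n},Y_{1:n})$. The critical distance will be
$$r_n=n^{-2/(d-1)},$$
the positive solution of $r^2=r^{1+1/d}n^{-2/d}$.

### 3.1 Analysis of the risk

Theorem 1 determines the risk jointly in the sample size, the distance and the Lipschitz constant.

**Theorem 1.** *Let $d\ge6$. For all $n\ge2$, $r\in(0,1]$ and $\varepsilon\in[0,1]$,*
$$c\Big\{r^2\wedge(r+\varepsilon)^{1+1/d}(n\log n)^{-2/d}\Big\}\le R_n(r,\varepsilon)\le C\Big\{r^2\wedge(r+\varepsilon)^{1+1/d}n^{-2/d}\Big\}.$$
*The lower bound already holds over absolutely continuous pairs with $\mathcal W_2(\mu,\nu)\ge cr$.*

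**Corollary 1.** *Let $d\ge6$. The minimax risk for estimating $\mathcal W_2(\mu,\nu)$ over $\mathcal C(r,0)$ lies between $c\{r\wedge r^{1/d}(n\log n)^{-2/d}\}$ and $C\{r\wedge r^{1/d}n^{-2/d}\}$.*

By Theorem 1, the sample size needed for a fixed small relative error at distance $r$ is, up to a logarithm, of order
$$r^{-d}(r+\varepsilon)^{(d+1)/2}.$$
This is $r^{-(d-1)/2}$ when $\varepsilon\le r$, and it increases to the unrestricted value $r^{-d}$ as $\varepsilon$ increases to one. A Lipschitz constant of 2 is therefore of no help. The gain comes from the constant being close to 1.

#### 3.1.1 Interpreting the exponent

We first give the intuition, for $\varepsilon=0$. The displacement from $\mu$ to $\nu$ is then a subgradient, of typical size $r$, of a convex potential $f$. Suppose that we try to hide a change of order $s^2$ in the cost, by rearranging mass over a distance $s$ along one axis inside many small cells. The displacement is monotone along that axis, so a line parallel to it can meet only about $r/s$ such cells. In the other directions, convexity allows a spacing of $s/\sqrt r$. The rearrangement becomes undetectable once the number of cells, $(r/s)(\sqrt r/s)^{d-1}$, is somewhat larger than $n$. This gives $s^2\approx r^{1+1/d}n^{-2/d}$.

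For the upper bound, it is wasteful to approximate $f$ uniformly, because an $s$-Lipschitz error in $f$ costs only $O(s^2)$ in the dual objective, however large that error is in the supremum norm. Define
$$\mathcal E(s,t)=\{u:\Omega\to\mathbb R:\ |u(x)-u(z)|\le s\|x-z\|+t\ \text{ for all }x,z\in\Omega\},$$
and let $\mathcal D_\lambda$ be the set of differences of two convex $\lambda$-Lipschitz functions on $\Omega$. Modulo constants, $\mathcal D_\lambda$ has uniform metric entropy of order $(\lambda/t)^{d/2}$ at accuracy $t$ (Bronshtein, 1976). Proposition 1 shows that, modulo $s$-Lipschitz functions, one dimension is lost.

**Proposition 1.** *Let $d\ge2$ and $0<s,t\le\lambda$. There is a finite set $\mathcal N\subset\mathcal D_\lambda$ such that $\mathcal D_\lambda\subset\mathcal N+\mathcal E(s,t)$ and*
$$\log|\mathcal N|\le C\,\frac\lambda s\Big(\frac\lambda t\Big)^{(d-1)/2}.$$

### 3.2 Does centering attain the optimal rate?

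Proposition 2 shows that it does not, in any regime where $r\to0$ and $r\ge r_n$.

**Proposition 2.** *Let $d\ge5$, $n\ge2^{d-1}$, and $B_n(r)=\sup_{\mathcal C(r,0)}\{\mathbb E[U]-\mathcal W_2^2(\mu,\nu)\}$. Then:*

*(i) $B_n(r)\ge c\,r\,n^{-2/d}$ for all $r\in(0,1]$.*

*(ii) $B_n(r)\ge c\,r\,n^{-1/(d-1)}$ for all $0<r\le n^{-1/(d-1)}$.*

In particular, keeping the bias of $U$ at $O(r^2)$ requires a sample size of order at least $r^{-(d-1)}$, the square of the optimal one.

### 3.3 Uncertainty quantification

In Appendix A.2.3 we construct a confidence region $\mathcal R(P_n)\subset\mathcal P(\Omega)$ around an empirical measure $P_n$. It constrains the expectations of finitely many test functions, which depend only on $(n,d)$. Our estimators are
$$L^\star=\inf\{\mathcal W_2^2(\mu',\nu'):\ \mu'\in\mathcal R(\mu_n),\ \nu'\in\mathcal R(\nu_n)\},$$
$$U^\star_\varepsilon=\sup\{\mathcal W_2^2(\mu',\nu'):\ \mu'\in\mathcal R(\mu_n),\ \nu'\in\mathcal R(\nu_n),\ \nu'\rightsquigarrow_\varepsilon\mu'\},$$
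with $\sup\emptyset=0$.

**Theorem 2.** *Let $d\ge6$ and $W=\mathcal W_2(\mu,\nu)$. Under Assumption (A1), with probability at least $1-n^{-2}$, the following hold for all $\varepsilon\in[0,1]$:*

*(i) $L^\star\le W^2$.*

*(ii) If $\nu\rightsquigarrow_\varepsilon\mu$ or $\mu\rightsquigarrow_\varepsilon\nu$, then $L^\star\ge W^2-C(W+\varepsilon)^{1+1/d}n^{-2/d}$.*

*(iii) If $\nu\rightsquigarrow_\varepsilon\mu$, then $W^2\le U^\star_\varepsilon\le W^2+C(W+\varepsilon+r_n)^{1+1/d}n^{-2/d}$.*

The lower limit is valid without overdispersion. It attains the rate of Theorem 1 without knowledge of $r$, of $\varepsilon$, or of which distribution is the more dispersed. Under $\nu\rightsquigarrow_0\mu$, the interval $[L^\star,U_0^\star]$ has vanishing relative length as soon as $W/r_n\to\infty$.

*Remark 1.* For $d=5$, the lower bounds in Theorem 1 and Corollary 1 hold as stated. The upper bounds and Theorem 2 hold with $C$ multiplied by a fixed power of $\log n$, see Appendix A.5.

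### 3.4 Related methods

Gozlan and Juillet (2020) showed that $\nu\rightsquigarrow_0\mu$ holds exactly when $\mathcal W_2^2$ coincides with the barycentric weak transport cost, whose dual ranges over convex potentials. Kim et al. (2024) control the empirical version of the corresponding distance through $\mathcal W_2(\mu_n,\mu)$ and $\mathcal W_2(\nu_n,\nu)$, which are typically of order $n^{-1/d}$. We are not aware of an earlier study of the minimax risk over $\mathcal C(r,\varepsilon)$.

Several of our tools come from elsewhere. Minimizing a functional over a confidence region follows Donoho (1988). Chaining over convex potentials is used by Chizat et al. (2020), and transferring entropy bounds to the conjugate potential by Hundrieser et al. (2024). Reducing Wasserstein estimation to tolerant testing is the approach of Niles-Weed and Rigollet (2022), although our construction has to respect the contraction constraint. Proposition 1 can be viewed as a quantitative relative of the result of Zajíček (1979) that the singularities of a convex function lie on countably many graphs of differences of convex functions.

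## 4 Discussion

Overdispersion was introduced as a condition under which a centered estimator errs on the safe side. We have shown that it also reduces the sample size needed to resolve a distance $r$ from $r^{-d}$ to $r^{-(d-1)/2}$, and that this persists for Lipschitz constants up to $1+r$. Three questions remain.

**Computation.** Our confidence regions involve exponentially many test functions, so $L^\star$ and $U^\star_\varepsilon$ are benchmarks rather than practical replacements for $U$. We do not know whether the rate can be attained in polynomial time.

**Logarithms and low dimensions.** The bounds in Theorem 1 differ by up to $(\log n)^{2/d}$. The same gap between $n$ and $n\log n$ appears in Kato and Wang (2026). We have not treated $d\le4$.

**Certifying near-equality.** We do not claim that the term $r_n$ in Theorem 2(iii) is optimal when $W\ll r_n$. Indeed, the conservativeness of $U$ at $n=1$ bounds $W^2$ by a function of the first two moments that vanishes when $\mu=\nu$. Under overdispersion, a discrepancy of size $r$ can thus be *detected* from $O(r^{-4})$ samples, which in high dimensions is far fewer than are needed to *measure* it.

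## A Analysis for Section 3

For a family $\mathcal F$ of functions, $N(\mathcal F,t)$ denotes the smallest number of sets of supremum-norm diameter at most $t$ that partition $\mathcal F$. We recall the following result without proof.

**Lemma 1** (Bronshtein, 1976). *The family $\mathcal F$ of convex $B$-Lipschitz functions $[0,1]^m\to[-B,B]$ satisfies $\log N(\mathcal F,t)\le C_m(B/t)^{m/2}$ for $0<t\le B$.*

### A.1 Proof of Proposition 1

Let $f$ be convex and $\lambda$-Lipschitz on $\Omega$. Since $\mathcal E(s,t)$ is invariant under adding constants, we may take $f(0)=0$. For each coordinate $i$ and each slope $q\in s\mathbb Z\cap[-2\lambda,2\lambda]$, define a function of the remaining $d-1$ coordinates by
$$S_{i,q}f(x_{-i})=\min_{x_i\in[0,1]}\{f(x)-qx_i\}.$$
It is convex, $\lambda$-Lipschitz and bounded by $C\lambda$. There are at most $5d\lambda/s$ pairs $(i,q)$. By Lemma 1, the functions $f$ can be divided into at most $\exp\{C(\lambda/s)(\lambda/t)^{(d-1)/2}\}$ classes, such that any $f,\tilde f$ in the same class satisfy $\|S_{i,q}f-S_{i,q}\tilde f\|_\infty\le t$ for all $(i,q)$.

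Fix $i$ and $x_{-i}$, and regard $f$ as a function of $a=x_i\in[0,1]$. Put
$$F(a)=\max_q\{qa+S_{i,q}f(x_{-i})\}\le f(a).$$
We claim that $f-F$ is $s$-Lipschitz. Let $a_q$ minimize $f(a)-qa$. The points $a_q$ are nondecreasing in $q$. The first is $0$ and the last is $1$, because the extreme slopes exceed $\lambda$ in absolute value. The line of slope $q$ in the definition of $F$ supports both $f$ and $F$ at $a_q$. Hence, on $[a_q,a_{q+s}]$, both convex functions have all their difference quotients in $[q,q+s]$. The claim follows.

If $\tilde f$ is in the same class as $f$, then $|F-\tilde F|\le t$. So $u=f-\tilde f$ satisfies $|u(x)-u(z)|\le2s|x_i-z_i|+2t$ whenever $x,z$ differ only in coordinate $i$. Changing one coordinate at a time gives $u\in\mathcal E(2\sqrt d\,s,2dt)$.

We apply this with $(s/(4\sqrt d),t/(4d))$ in place of $(s,t)$, choose one representative of each class, and let $\mathcal N$ consist of all differences of two representatives. ∎

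### A.2 Proof of Theorem 2

We fix $\alpha=9/4$ and $\kappa=(d-1)/2-\alpha$. Since $d\ge6$, we have $\kappa\ge1/4$. We call $\mathcal F$ an *$(H,\eta,M)$-family* if it is a finite family of continuous functions $\Omega\to[0,M]$ and
$$\log N(\mathcal F,t)\le H\{1\wedge(\eta/t)^\alpha\}\quad\text{for all }t>0.$$
In particular, $\log|\mathcal F|\le H$.

We first build nearly optimal dual potentials from such families. We then choose the confidence region so that the integrals of these potentials vary little over it.

#### A.2.1 Approximating differences of convex functions

**Lemma 2.** *Let $0<\eta\le\lambda^2$ and $H=\lambda^{(d+1)/2}\eta^{-d/2}$. There is a $(CH,\eta,2\sqrt d\lambda)$-family $\mathcal G$ such that, for every $\Delta\in\mathcal D_\lambda$ with $\min_\Omega\Delta=0$, some $g\in\mathcal G$ satisfies*
$$0\le g\le\Delta,\qquad\Delta-g\in\mathcal E(C\sqrt\eta,C\eta).$$

*Proof.* For continuous $u$, define
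$$E_su(x)=\max_{z\in\Omega}\{u(x)-u(z)-s\|x-z\|\}.$$
Directly from the definition, $E_su\ge0$, the function $u-E_su$ is $s$-Lipschitz, $E_su\le t$ when $u\in\mathcal E(s,t)$, and $\|E_su-E_su'\|_\infty\le2\|u-u'\|_\infty$.

Let $t_j=2^j\eta$ and $s_j=2^{-\kappa j}\sqrt\eta$, and let $J\ge0$ be the least integer with $t_J\ge\lambda$. For $j<J$, let $\mathcal N_j$ be the set given by Proposition 1 for $(s_j,t_j)$, so that
$$\log|\mathcal N_j|\le CH2^{-\alpha j}.$$
Given $\Delta$, choose $u_j\in\mathcal N_j$ with $\Delta-u_j\in\mathcal E(s_j,t_j)$, and put $u_J=0$. Since $0\le\Delta\le2\sqrt d\lambda$, we have $\Delta-u_j\in\mathcal E(s_j,2\sqrt d\,t_j)$ for every $j\le J$. Therefore $u_j-u_{j+1}\in\mathcal E(2s_j,Ct_j)$, and
$$w_j=E_{2s_j}(u_j-u_{j+1})$$
takes values in $[0,Ct_j]$.

Put $w=\sum_{j<J}w_j$. By telescoping, $u_0-w$ is Lipschitz with constant $2\sum_{j<J}s_j$. Thus $\Delta-w\in\mathcal E(\bar s,\bar t)$, where
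$$\bar s=3\sqrt\eta\sum_{j=0}^J2^{-\kappa j}\le C\sqrt\eta,\qquad\bar t=2\sqrt d\,\eta.\tag{2}$$
Define $g=(E_{\bar s}w-\bar t)_+$. For all $x,z\in\Omega$,
$$w(x)-w(z)-\bar s\|x-z\|\le\Delta(x)-\Delta(z)+\bar t\le\Delta(x)+\bar t,$$
so $0\le g\le\Delta$. Moreover,
$$\Delta-g=(\Delta-w)+(w-E_{\bar s}w)+(E_{\bar s}w-g)\in\mathcal E(2\bar s,2\bar t).$$

Let $\mathcal G$ be the set of functions $g$ obtained in this way. Each is determined by its sequence $(u_i)_{i\le J}$, so $\log|\mathcal G|\le CH$. Two functions that share the tail $(u_i)_{i\ge j}$ differ by at most $C\sum_{i<j}t_i\le Ct_j$. There are at most $\exp(CH2^{-\alpha j})$ such tails, and only one when $j=J$. This gives the required bound on $N(\mathcal G,t)$ for every $t>0$. ∎

#### A.2.2 Nearly optimal dual potentials

The displacement is small only in mean square. We therefore split the potential according to the size of its subgradient, in such a way that the steep pieces vanish on most of the mass.

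Fix $r\in[r_n,\sqrt d]$, and let $K\ge0$ be the least integer with $2^Kr\ge\sqrt d$. For $0\le k\le K$, set
$$\eta=r^{1+1/d}n^{-2/d},\qquad\lambda_k=2^kr,\qquad\eta_k=2^{k(1+5/d)}\eta .$$
Then $\lambda_k\le2\sqrt d$, $\eta_k\le\lambda_k^2$ and $\lambda_k^{(d+1)/2}\eta_k^{-d/2}=4^{-k}n$. Since $d\ge6$,
$$\sum_{k=0}^K4^{-k}\eta_k\le C\eta.\tag{3}$$

**Lemma 3.** *There are $(C4^{-k}n,\eta_k,2\sqrt d\lambda_k)$-families $\mathcal G_k,\mathcal H_k$ for $0\le k\le K$, depending only on $(r,n,d)$, with the following property. If $\mu,\nu\in\mathcal P(\Omega)$ satisfy $\nu\rightsquigarrow_0\mu$ and $\mathcal W_2(\mu,\nu)\le r$, then there are $g_k\in\mathcal G_k$ and $h_k\in\mathcal H_k$ such that:*

*(i) $\sum_k\{h_k(y)-g_k(x)\}\le\frac12\|x-y\|^2$ for all $x,y\in\Omega$.*

*(ii) $\sum_k(\nu h_k-\mu g_k)\ge\frac12\mathcal W_2^2(\mu,\nu)-C\eta$.*

*(iii) $\mu(g_k>0)\le4^{1-k}$ and $\nu(h_k>0)\le4^{1-k}$.*

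*Proof.* **Splitting the potential.** Let $\varphi$ be as in Definition 1, and let $\varphi^*$ be its Legendre transform. Since $\nabla\varphi$ is 1-Lipschitz, $f=\varphi^*-\frac12\|\cdot\|^2$ is convex (see e.g. Gozlan and Juillet, 2020, Lemma 2.1). Let
$$\Gamma=\{(\nabla\varphi(y),y):y\in\operatorname{supp}\nu\}\subset\Omega^2,$$
and let $\pi$ be the optimal coupling of $(\mu,\nu)$ carried by $\Gamma$. For $(x,y)\in\Gamma$, we have $y-x\in\partial f(x)$.

Put $\Gamma_k=\{(x,y)\in\Gamma:\|y-x\|\le\lambda_k\}$ and $\Gamma_{-1}=\emptyset$. Then $\Gamma_K=\Gamma$. Since $\mathcal W_2(\mu,\nu)\le r$, the set $\Gamma_0$ is nonempty and
$$\pi(\Gamma\setminus\Gamma_{k-1})\le4^{1-k}.\tag{4}$$
Define
$$f_k(z)=\sup_{(x,y)\in\Gamma_k}\{f(x)+(y-x)^\top(z-x)\}.$$
These functions are finite, convex, $\lambda_k$-Lipschitz, nondecreasing in $k$, and bounded above by $f$. If $(x,y)\in\Gamma_k$, then $f_k(x)=f(x)$ and $y-x\in\partial f_k(x)$.

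We add a constant to $f$ so that $\min_\Omega f_0=0$, and we put $f_{-1}=0$. On $\Omega$, each $\Delta_k=f_k-f_{k-1}$ belongs to $\mathcal D_{\lambda_k}$ and has minimum zero. Lemma 2, applied with $(\lambda_k,\eta_k)$, provides the family $\mathcal G_k$ and an approximant $g_k\in\mathcal G_k$ of $\Delta_k$. Since $0\le g_k\le\Delta_k$,
$$g_k(x)=0\quad\text{whenever }(x,y)\in\Gamma_{k-1}.\tag{5}$$
Write $G_k=g_0+\dots+g_k$ and $G_{-1}=0$. As the $\eta_k$ grow geometrically, $f_k-G_k\in\mathcal E(C\sqrt{\eta_k},C\eta_k)$.

**The conjugate potential.** For $y\in\Omega$, let $QG(y)=\min_{z\in\Omega}\{G(z)+\frac12\|y-z\|^2\}$. If $(x,y)\in\Gamma_k$ and $z\in\Omega$, then
$$G_k(z)-G_k(x)\ge(y-x)^\top(z-x)-C\sqrt{\eta_k}\,\|z-x\|-C\eta_k .$$
We add the identity $\frac12\|y-z\|^2=\frac12\|y-x\|^2-(y-x)^\top(z-x)+\frac12\|z-x\|^2$ and minimize over $z$. For a constant $C_1=C_1(d)$, this gives
$$0\le G_k(x)+\tfrac12\|y-x\|^2-QG_k(y)\le C_1\eta_k\quad\text{on }\Gamma_k.\tag{6}$$

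Let $\psi_k=QG_k-QG_{k-1}$. The operator $Q$ is monotone, commutes with the addition of constants, and satisfies $Q0=0$. Hence $0\le\psi_k\le\|g_k\|_\infty$ and $\sum_{i\le k}\psi_i=QG_k$. By (5), and by (6) at levels $k$ and $k-1$,
$$\psi_k(y)\le C_1\eta_k\quad\text{whenever }(x,y)\in\Gamma_{k-1}.\tag{7}$$

**Entropy of the conjugate pieces.** Let $\Psi_k$ be the family of all functions $\psi_k$ obtained as $(g_0,\dots,g_k)$ ranges over $\mathcal G_0\times\dots\times\mathcal G_k$. Given $t>0$, partition each $\mathcal G_i$ into sets of diameter at most $\tau_i=ct2^{-5(k-i)/d}$, with $c$ chosen so that $2\sum_{i\le k}\tau_i\le t$. Since $Q$ is nonexpansive in the supremum norm,
$$\log N(\Psi_k,t)\le C\sum_{i=0}^k4^{-i}n\Big(\frac{\eta_i}{\tau_i}\Big)^\alpha\le C4^{-k}n\Big(\frac{\eta_k}t\Big)^\alpha\sum_{i=0}^k2^{(2-\alpha)(k-i)}.\tag{8}$$
The last sum is bounded because $\alpha>2$.

Choose one representative $\psi'$ from each set of an optimal partition of $\Psi_k$ at diameter $\eta_k$, and let $\mathcal H_k$ consist of the functions $(\psi'-(C_1+1)\eta_k)_+$. By (8), this is a $(C4^{-k}n,\eta_k,2\sqrt d\lambda_k)$-family. Let $h_k\in\mathcal H_k$ be the function built from the representative of $\psi_k$. Using (7),
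$$\psi_k-(C_1+2)\eta_k\le h_k\le\psi_k,\qquad h_k(y)=0\ \text{ whenever }(x,y)\in\Gamma_{k-1}.\tag{9}$$

**Verifying the claims.** Claim (i) holds because $\sum_kh_k\le QG_K$. Claim (iii) follows from (4), (5) and (9). For claim (ii), let $(x,y)\in\Gamma_k\setminus\Gamma_{k-1}$. By (5), (9) and (6),
$$\sum_{i=0}^K\{h_i(y)-g_i(x)\}\ge QG_k(y)-G_k(x)-(C_1+2)\sum_{i\le k}\eta_i\ge\tfrac12\|y-x\|^2-C\eta_k .$$
We integrate against $\pi$ and apply (4) and (3). ∎

#### A.2.3 The confidence region

Lemma 4 is a chaining decomposition that preserves the zeros of a function.

**Lemma 4.** *Let $\mathcal F$ be an $(H,\eta,M)$-family with $\eta\le M$, and let $J\ge1$ be the least positive integer with $2^J\eta\ge M$. There are families $\mathcal V_0,\dots,\mathcal V_{J-1}$ of continuous functions $\Omega\to[0,1]$, with $\log|\mathcal V_j|\le2H2^{-\alpha j}$, such that every $w\in\mathcal F$ can be written as*
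$$w=\sum_{j<J}2^{j+1}\eta\,v_j,\qquad v_j\in\mathcal V_j .$$
*Each $v_j$ vanishes wherever $w$ does, and the coefficients sum to at most $4M$.*

*Proof.* Let $\mathcal P_0$ be the partition of $\mathcal F$ into singletons. For $1\le j<J$, let $\mathcal P_j$ be the common refinement of fixed optimal partitions at the diameters $2^i\eta$, $j\le i<J$. These partitions are nested and satisfy $\log|\mathcal P_j|\le2H2^{-\alpha j}$.

Let $w_j$ be the pointwise minimum of the cell of $\mathcal P_j$ containing $w$, and put $w_J=0$. Then $w_0=w$ and $0\le w_j-w_{j+1}\le2^{j+1}\eta$. The function $v_j=(w_j-w_{j+1})/(2^{j+1}\eta)$ depends only on the cell of $\mathcal P_j$. The last two assertions follow from $v_j\ge0$ and $2^J\eta\le2M$. ∎

Let $\mathcal B=\{2^ir_n:i\ge0\}\cap(0,2\sqrt d+4]$. For each $b\in\mathcal B$, we apply Lemma 3 with $r=\sqrt d\,(1\wedge2b)$, and then apply Lemma 4 to every $\mathcal G_k$ and $\mathcal H_k$. Our list of test families consists of:

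- the families $\mathcal V_j$ obtained from each $\mathcal H_k$;
- the families $\mathcal V_j$ obtained from each $\mathcal G_k$, composed with $x\mapsto x/(1+b)$;
- the family whose only element is $x\mapsto\|x\|^2/d$.

The list has $m\le C(\log n)^3$ entries. For each entry $\mathcal V$, put $\delta(\mathcal V)^2=n^{-1}\log(4mn^2|\mathcal V|)$. We define
$$\mathcal R(P_n)=\Big\{P\in\mathcal P(\Omega):\ \big|\sqrt{Pv}-\sqrt{P_nv}\big|<\delta(\mathcal V)\ \text{ for all listed }\mathcal V\text{ and all }v\in\mathcal V\Big\}.$$
The constraints are strict and finite in number, so $L^\star$ and $U^\star_\varepsilon$ are semicontinuous, hence measurable, functions of the samples.

For $[0,1]$-valued i.i.d. variables with mean $p$, Theorem 1 of Hoeffding (1963) bounds the probability that the sample mean deviates as far as $q$ by $e^{-n\,\mathrm{kl}(q,p)}$. Here $\mathrm{kl}$ is the Bernoulli relative entropy, which satisfies $\mathrm{kl}(q,p)\ge(\sqrt q-\sqrt p)^2$. The sampling distribution thus violates a given constraint with probability at most $2e^{-n\delta(\mathcal V)^2}$. By a union bound,
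$$\mathbb P\{\mu\in\mathcal R(\mu_n),\ \nu\in\mathcal R(\nu_n)\}\ge1-n^{-2}.\tag{10}$$
Furthermore, any two members $P,P'$ of one region satisfy
$$|Pv-P'v|\le4\delta(\mathcal V)\sqrt{Pv}+4\delta(\mathcal V)^2,\qquad v\in\mathcal V.\tag{11}$$

**Lemma 5.** *Let $\mu,\mu'$ be any two members of one region, and let $\nu,\nu'$ be any two members of one region. If $\nu\rightsquigarrow_\varepsilon\mu$ and $W=\mathcal W_2(\mu,\nu)$, then*
$$\mathcal W_2^2(\mu',\nu')\ge W^2-C(W+\varepsilon+r_n)^{1+1/d}n^{-2/d}.$$

*Proof.* Choose $b\in\mathcal B$ with $b/2<W+\varepsilon+r_n\le b$. Let $r=\sqrt d\,(1\wedge2b)$, so that $cb\le r\le Cb$. Write $\tilde\mu,\tilde\mu'$ for the images of $\mu,\mu'$ under $x\mapsto x/(1+b)$. Then $\nu\rightsquigarrow_0\tilde\mu$ and
$$\mathcal W_2(\tilde\mu,\nu)\le\sqrt d\wedge(W+\sqrt d\,b)\le r.$$
Let $(g_k,h_k)$ be the functions that Lemma 3 provides for $(\tilde\mu,\nu)$.

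We decompose $g_k$ and $h_k$ by Lemma 4. By Lemma 3(iii), each component $v_j$ has expectation at most $4^{1-k}$, under $\tilde\mu$ and $\nu$ respectively. Its threshold satisfies $\delta^2\le C(4^{-k}2^{-\alpha j}+\ell)$, where $\ell=(\log n)/n$. By (11),
$$|\tilde\mu g_k-\tilde\mu'g_k|+|\nu h_k-\nu'h_k|\le C4^{-k}\eta_k\sum_j2^{(1-\alpha/2)j}+C\lambda_k\big(2^{-k}\sqrt\ell+\ell\big).\tag{12}$$
The sum over $j$ is bounded because $\alpha>2$. Summing over $k$ and using (3), the total is at most
$$C\big\{\eta+(K+1)r\sqrt\ell+\ell\big\}\le C\eta.\tag{13}$$
For the last step, we used $K\le C\log n$, $\eta\ge rr_n\ge r_n^2$ and $r_n\ge n^{-2/5}$.

By (1) and Lemma 3(i)–(ii), it follows that
$$\mathcal W_2^2(\tilde\mu',\nu')\ge\mathcal W_2^2(\tilde\mu,\nu)-C\eta.$$
It remains to undo the dilation. Expanding the square in the transport cost gives
$$\mathcal W_2^2(\mu,\nu)=(1+b)\,\mathcal W_2^2(\tilde\mu,\nu)+\frac b{1+b}\,\mu\|\cdot\|^2-b\,\nu\|\cdot\|^2,$$
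and the same identity holds for $(\mu',\nu')$. By (11), the second-moment terms of the two identities differ by at most $Cb\sqrt\ell\le C\eta$. Since $\eta\le Cb^{1+1/d}n^{-2/d}$, the result follows. ∎

#### A.2.4 Completing the proof

We work on the event in (10). Claim (i) is immediate.

For claim (ii), the symmetry of $L^\star$ allows us to assume that $\nu\rightsquigarrow_\varepsilon\mu$. If $W\ge r_n$, the claim follows from Lemma 5. If $W<r_n$, it follows from $L^\star\ge0$ and $W^2\le W^{1+1/d}n^{-2/d}$.

For claim (iii), the true pair is admissible in the definition of $U^\star_\varepsilon$, so $U^\star_\varepsilon\ge W^2$. Let $W'$ be the distance of any admissible pair. Applying Lemma 5 with the two pairs interchanged, and using $n^{-2/d}=r_n^{1-1/d}$,
$$W'^2\le W^2+C(W'+\varepsilon+r_n)^{1+1/d}\,r_n^{1-1/d}.\tag{14}$$
If $W'\ge2(W+\varepsilon+r_n)$, then (14) gives $W'^2\le CW'^{1+1/d}r_n^{1-1/d}$, and so $W'\le Cr_n$. In all cases, therefore, $W'\le C(W+\varepsilon+r_n)$. Substituting this into (14) proves the claim. ∎

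### A.3 Proof of Theorem 1 and Corollary 1

#### A.3.1 Upper bound

If $r^2\le(r+\varepsilon)^{1+1/d}n^{-2/d}$, we use the estimator $0$. Otherwise $r>r_n$, and we use $L^\star\in[0,d]$. By Theorem 2, its risk is at most $C(r+\varepsilon)^{1+1/d}n^{-2/d}+dn^{-2}$. The second term is absorbed because $n^{-2}\le r_n^2\le r^{1+1/d}n^{-2/d}$.

#### A.3.2 Lower bound

We use the hardness of tolerant uniformity testing (Valiant and Valiant, 2011), in the form given by Canonne et al. (2022, Theorem 1.1).

**Lemma 6.** *There is an absolute constant $c_0>0$ such that the following holds for all sufficiently large $N$. Let $u$ be uniform on $N$ points. No test based on at most $c_0N/\log N$ draws from an unknown distribution $p$ on these points distinguishes $\|p-u\|_1\le1/16$ from $\|p-u\|_1\ge1/2$ with worst-case error probability at most $1/5$.*

**Construction.** Let $\gamma=1/(2\sqrt d)$ and $\beta=8\sqrt d$. For a constant $c_1=c_1(d)\le2^{-10}$ to be chosen small, put
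$$\lambda=\gamma(r+\varepsilon)\le1,\qquad a=1+\gamma\varepsilon,\qquad s^2=c_1\big\{r^2\wedge\lambda^{1+1/d}(n\log n)^{-2/d}\big\}.$$
Consider the anisotropic grid
$$\mathcal Z=[0,1/4]^d\cap\Big(\frac{\beta s}\lambda\mathbb Z\times\frac{\beta s}{\sqrt\lambda}\mathbb Z^{d-1}\Big).$$
Its cardinality satisfies $N\ge(4\beta)^{-d}\lambda^{(d+1)/2}s^{-d}$. Since $\gamma r\le\lambda\le1$, this implies
$$N\ge(4\beta)^{-d}c_1^{-d/2}\,n\log n,\qquad r^2\le(4\beta/\gamma)^2s^2N^{2/d}.\tag{15}$$

Let $p$ be any distribution on $\mathcal Z$, and let $u$ be the uniform one. Draw a fair bit $B$. Draw $Z\sim p$ if $B=1$, and $Z\sim u$ if $B=0$. Independently, draw $V$ uniformly from $\Omega$. Let $\mu_p,\nu_p$ be the laws of
$$X=a(Z+sV),\qquad Y=(1+\lambda)Z+sV+sBe_1 .$$
Both are absolutely continuous and supported in $\Omega$. Since $Y-X=\gamma rZ-\gamma\varepsilon sV+sBe_1$, we have $\|Y-X\|\le r$, and so $\mathcal W_2(\mu_p,\nu_p)\le r$.

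For small $c_1$, the grid spacings are at most $1/4$, so the second coordinate of $Z$ has mean at least $1/32$. Comparing the means of $X$ and $Y$ then gives $\mathcal W_2(\mu_p,\nu_p)\ge\gamma r/32-\gamma s/2\ge\gamma r/64$.

**The optimal map.** Put $\theta_z=u_z/(p_z+u_z)$. Given $Z=z$, the variable $V_1+B$ has quantile function
$$F_z(t)=\begin{cases}t/\theta_z,&0\le t\le\theta_z,\\ 1+(t-\theta_z)/(1-\theta_z),&\theta_z<t\le1.\end{cases}$$
The function $F_z(t)-t$ is nondecreasing, with values in $[0,1]$. Hence there is a convex 1-Lipschitz $\chi_z:\mathbb R\to\mathbb R$ with $\chi_z(0)=0$ and $\chi_z'(t)=F_z(t)-t$ on $(0,1)$. Define the convex function $f=\max_{z\in\mathcal Z}f_z$, where
$$f_z(x)=\lambda z^\top x-\tfrac\lambda2\|z\|^2+s^2\chi_z\big((x_1-z_1)/s\big).$$

Let $x\in z+s\Omega$, let $z'\ne z$ be another grid point, and write $\rho=\|z-z'\|$. Then
$$f_z(x)-f_{z'}(x)\ge\tfrac\lambda2\rho^2-\lambda s\sqrt d\,\rho-s|z_1-z_1'|-s^2\ge\lambda\rho^2\Big(\frac12-\frac{\sqrt d}\beta-\frac1\beta-\frac1{\beta^2}\Big)>0.$$
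Here we used that $\rho\ge\beta s/\sqrt\lambda\ge\beta s$, and that $|z_1-z_1'|$ is either zero or at least $\beta s/\lambda$. Thus $f=f_z$ on $z+s\Omega$, and for $v$ in the interior of $\Omega$,
$$(\mathrm{id}+\nabla f)(z+sv)=(1+\lambda)z+s\big(F_z(v_1),v_2,\dots,v_d\big).$$
This map pushes the law of $X/a$ forward to $\nu_p$. It is inverted by the gradient of the convex function $(f+\frac12\|\cdot\|^2)^*$, and that gradient is 1-Lipschitz on $\mathbb R^d$. Multiplying by $a\le1+\varepsilon$ shows that $\nu_p\rightsquigarrow_\varepsilon\mu_p$. Therefore $(\mu_p,\nu_p)\in\mathcal C(r,\varepsilon)$ for every $p$.

**The optimal cost.** Let $\Lambda(p)=\mathbb E\|X-Y\|^2$. The optimal coupling is obtained from $(X,Y)$ by replacing $V_1+B$ with $F_Z(V_1)$ in the first coordinate of $Y$. These two variables have the same conditional law given $Z$, so only their cross moment with $V_1$ affects the cost. Direct integration gives
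$$\int_0^1tF_z(t)\,\mathrm dt-\mathbb E[V_1(V_1+B)\mid Z=z]=\frac{\theta_z(1-\theta_z)}3 .$$
As $\mathbb P(Z=z)=(p_z+u_z)/2$, we obtain
$$\mathcal W_2^2(\mu_p,\nu_p)=\Lambda(p)-\frac{as^2}3\sum_z\frac{p_zu_z}{p_z+u_z}=\Lambda(p)+\frac{as^2}{12}\{D(p)-2\},\tag{16}$$
where $D(p)=\sum_z(p_z-u_z)^2/(p_z+u_z)$. We have $\frac12\|p-u\|_1^2\le D(p)\le\|p-u\|_1$, the first inequality being Cauchy–Schwarz. The two hypotheses of Lemma 6 therefore imply $D(p)\le1/16$ and $D(p)\ge1/8$, respectively.

**Reduction to testing.** Let $m=\lfloor c_0N/(3\log N)\rfloor$. By (15), and because $2/d<1/2$, we can choose $c_1$ so small that, for all $n\ge2$, Lemma 6 applies, $m\ge n$, and $r^2m^{-1/2}\le10^{-4}s^2$.

Suppose that an estimator $\hat S$ has risk at most $10^{-4}s^2$ at every pair $(\mu_p,\nu_p)$. From $3m$ draws of $p$, we can simulate $3m$ independent copies of $(X,Y)$. We compute $\hat S$ from the $X$-components of $n$ copies and the $Y$-components of $n$ other copies. We let $\hat\Lambda$ be the average of $\|X-Y\|^2\in[0,r^2]$ over $m$ further copies, so that $\mathbb E|\hat\Lambda-\Lambda(p)|\le10^{-4}s^2$. By (16), the statistic
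$$\hat D=2+\frac{12(\hat S-\hat\Lambda)}{as^2}$$
satisfies $\mathbb E|\hat D-D(p)|\le24\cdot10^{-4}$. By Markov's inequality, thresholding $\hat D$ at $3/32$ gives a test with error probability at most $32\cdot24\cdot10^{-4}<1/5$. This contradicts Lemma 6. Hence $R_n(r,\varepsilon)\ge10^{-4}s^2$, which proves Theorem 1. ∎

#### A.3.3 Proof of Corollary 1

For the upper bound, we use the estimator $0$ if $r\le r_n$, and $\sqrt{L^\star}$ otherwise. On the event of Theorem 2, $L^\star=0$ if $W=0$, while for $W>0$,
$$0\le W-\sqrt{L^\star}\le(W^2-L^\star)/W\le CW^{1/d}n^{-2/d}.$$
The complementary event contributes at most $\sqrt d\,n^{-2}$ to the risk.

For the lower bound, clipping an estimator of $W$ to $[0,r]$ and squaring it multiplies its error by at most $2r$. The claim then follows from Theorem 1. ∎

### A.4 Proof of Proposition 2

Let $\mu$ be uniform on a box of volume $\omega$, and let $\nu$ be its image under a diagonal matrix $A\succeq I_d$. Then $\nu\rightsquigarrow_0\mu$ and $\mathcal W_2^2(\mu,\nu)=\mathbb E_\mu\|(A-I_d)X\|^2$. In the identity
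$$\|\bar x-Ax\|^2=(\bar x-x)^\top A(\bar x-x)-\bar x^\top(A-I_d)\bar x+x^\top(A^2-A)x,$$
the last two terms do not affect the optimal matching, and their expectations sum to $\mathcal W_2^2(\mu,\nu)$. Hence
$$\mathbb E[U]-\mathcal W_2^2(\mu,\nu)=b(A)-b(I_d),\qquad b(A)=\mathbb E\min_\sigma\frac1n\sum_{i=1}^n\big\|A^{1/2}(\bar X_i-X_{\sigma(i)})\big\|^2,$$
where $\sigma$ ranges over permutations. The function $b$ is concave and positively homogeneous, being an average of minima of linear functions of $A$.

The probability that some $A^{1/2}X_j$ lies within distance $t$ of $A^{1/2}\bar X_1$ is at most $Cnt^d/(\omega\sqrt{\det A})$. Choosing $t$ to make this bound $1/2$ gives
$$b(A)\ge c\big(\omega\sqrt{\det A}/n\big)^{2/d}.\tag{17}$$

**Claim (i).** Take the box $[0,1/2]^d$ and $A=(1+r/\sqrt d)I_d$. The pair belongs to $\mathcal C(r,0)$. By (17), its bias is $(r/\sqrt d)\,b(I_d)\ge crn^{-2/d}$.

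**Claim (ii).** Let $\tau=n^{-1/(d-1)}\le1/2$. Take the box $[0,\tau]\times[0,1]^{d-1}$ and $A_a=\operatorname{diag}(a,1,\dots,1)$. The mean quadratic matching cost of two uniform samples in $[0,1]^{d-1}$ is at most $Cn^{-2/(d-1)}$ when $d-1\ge3$ (Goldman and Trevisan, 2021). Matching on the last $d-1$ coordinates therefore gives $b(I_d)\le C\tau^2$.

On the other hand, (17) gives $b(A_a)\ge ca^{1/d}\tau^2$. So there is $a_0=a_0(d)\ge2$ with $b(A_{a_0})-b(I_d)\ge\tau^2$. For $r\le\tau$, set $a=1+r/\tau\le2$. The resulting pair is supported in $\Omega$ and has squared distance $r^2/3$. By concavity,
$$b(A_a)-b(I_d)\ge\frac{a-1}{a_0-1}\,\tau^2=\frac{r\tau}{a_0-1}.\qquad∎$$

### A.5 Verifying the claims of Remark 1

The lower bound in Appendix A.3.2 uses only $d\ge5$.

For the upper bounds with $d=5$, we repeat Appendix A.2 with $\alpha=2$, so that $\kappa=0$, $\eta_k=4^k\eta$ and $r_n=n^{-1/2}$. The four series in (2), (3), (8) and (12) now have ratio one. Since $r\ge n^{-1/2}$ and $\eta\ge n^{-1}$, each has $O(\log n)$ terms and contributes a factor $O(\log n)$. In particular, $C_1=O(\log^2n)$ in (6). All other series remain geometric.

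The bound (13), and the bound on the second-moment terms in Lemma 5, hold up to logarithmic factors because $\eta\ge rn^{-1/2}\ge n^{-1}$. Lemma 5 thus holds with $C$ multiplied by a fixed power of $\log n$. The arguments of Appendices A.2.4, A.3.1 and A.3.3 then apply unchanged. ∎
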